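# The cost of nonmonotonicity: a lower bound for deterministic proximal schemes under strong regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the gradient of a smooth, possibly nonconvex function on $\mathbb R^m$. Suppose that $T$ is $L$-Lipschitz, that $T^{-1}$ is single-valued and $\kappa$-Lipschitz on a ball around the origin, and that the initial residual is at most a fixed fraction of the radius of this ball. For monotone mappings and for affine gradients with these properties, $O(L\kappa)$ steps suffice to halve the distance to the zero of $T$. We prove that this fails for general gradients. In dimension $m\ge (L\kappa)^2$, every deterministic method needs in the worst case at least $(L\kappa)^{19/18-o(1)}$ evaluations of $T$, or of its resolvent with a fixed parameter $\lambda\ge 2L$. In particular, no deterministic choice of inertial terms recovers the monotone rate.

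*Keywords:* Inertial proximal method; Strong metric regularity; Nonmonotone mapping; Critical point; Oracle complexity

## 1. Introduction

In [2], building on the work of Alvarez [1] on a damped oscillator, Alvarez and Attouch added an inertial term to the proximal point algorithm. For the inclusion $T(x)\ni0$, their iteration can be written as

$$\lambda_t(x_{t+1}-x_t)-\lambda_t\mu_t(x_t-x_{t-1})+T(x_{t+1})\ni 0. \tag{1.1}$$

Their analysis requires $T$ to be maximal monotone. Motivated by critical points of nonconvex functions, Geoffroy [7] obtained local convergence with monotonicity replaced by metric regularity properties. The case without inertia had been treated in [3,13].

The parameters $\lambda_t$ in [7] tend to zero, so the subproblem (1.1) comes ever closer to the original inclusion. If $T$ is $L$-Lipschitz and $\lambda\ge2L$, on the other hand, the resolvent

$$J_\lambda=(I+\lambda^{-1}T)^{-1}$$

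is single-valued and can be computed by a contraction. We ask whether monotonicity can be dropped at no cost when only such steps are allowed.

We impose the strongest of the properties considered in [7], namely strong regularity with a constant $\kappa$. If $T$ is also monotone, an accelerated proximal method [8,10] halves the error in $O(\lambda\kappa)$ steps. If $T$ is an affine gradient, definite or not, $O(L\kappa)$ evaluations of $T$ suffice, by Chebyshev iteration for the square of its matrix (see [11] for the linear theory). These two cases suggest that the cost is always proportional to the condition number $L\kappa$. We show that it is not.

For $0<\theta\le1$, let $\mathcal F_m(L,\kappa,\theta)$ be the class of $C^\infty$ functions $f:\mathbb R^m\to\mathbb R$ whose gradient $T=\nabla f$ satisfies, for some $b>0$:

- **(F1)** $T$ is $L$-Lipschitz on $\mathbb R^m$;
- **(F2)** every $q\in\mathbb B_b(0)$ has exactly one preimage in $\mathbb R^m$, and $T^{-1}$ is $\kappa$-Lipschitz on $\mathbb B_b(0)$;
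- **(F3)** $\|T(0)\|\le\theta b$.

The origin is the starting point, and $\bar x=T^{-1}(0)$ is the unique critical point. A *deterministic method* chooses each query point, and finally an output $\hat x$, as an arbitrary function of $L,\kappa,b$ and the previous answers.

**Theorem 1.1.** *Let $a<19/18$ and $0<\theta\le1$. There is $K_0$ such that the following holds whenever $K=L\kappa\ge K_0$ and $m\ge K^2$. Consider a deterministic method making at most $K^a$ queries, where either*

1. *every query $x$ is answered by $f(x)$ and $\nabla f(x)$; or*
2. *every query $x$ is answered by $J_\lambda x$ and $f(J_\lambda x)$, for one fixed $\lambda\ge2L$.*

*Then there is $f\in\mathcal F_m(L,\kappa,\theta)$ for which $\|\hat x-\bar x\|>\frac12\|\bar x\|$.*

Case 2 covers (1.1) with constant $\lambda_t\ge 2L$ and with inertial coefficients of any sign, including adaptive ones. It also covers schemes with longer memory. We do not determine the exact exponent, which lies between $19/18$ and $2$ when $\lambda=2L$ and $\theta\le1/4$ (Proposition 2.2). Randomized methods, and gradients whose inverse is Lipschitz on the whole space, are not treated.

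The proof uses resisting oracles [12] and chains that reveal one coordinate per query [4]. The insertion of linear chains between nonlinear links appears in [9]. Related lower bounds concern Polyak–Łojasiewicz functions [16] and higher-order smoothness [17]. The nonconvex constructions in these works need not have an invertible gradient. Our main task is to build a chain that is polynomially longer than the condition number while controlling the inverse Hessian at every point of small residual. To our knowledge, no lower bound of higher order than $L\kappa$ was known for this problem.

Throughout, $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r$, and $|\cdot|$ is the unweighted Euclidean norm. Section 2 gives two upper bounds for comparison. Section 3 constructs the hard function, Section 4 proves that its gradient is strongly regular, and Section 5 deduces Theorem 1.1.

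## 2. Strong regularity

A mapping $T$ is *strongly metrically regular* at $\bar x$ for $0$ if $T^{-1}$ has a single-valued Lipschitz localization around $(0,\bar x)$; see [5,14]. Condition (F2) is this property with the neighborhoods $\mathbb R^m$ and $\mathbb B_b(0)$. Condition (F3) places the starting point in the region of regularity.

The two results of this section are elementary. They serve only to put Theorem 1.1 in context.

**Proposition 2.1.** *Let $T:\mathbb R^m\to\mathbb R^m$ be monotone and satisfy* (F1)–(F3). *Then $\lceil3\lambda\kappa\rceil$ evaluations of $J_\lambda$ produce a point within $\|\bar x\|/3$ of $\bar x$.*

**Proof.** The mapping $R=2J_\lambda-I$ is nonexpansive. By [10], the iterates $x_0=0$, $x_{t+1}=\frac{t+1}{t+2}Rx_t$ satisfy $\|x_t-Rx_t\|\le2\|\bar x\|/(t+1)$. Hence $\|T(J_\lambda x_t)\|\le\lambda\|\bar x\|/(t+1)$. Since $\|\bar x\|\le\kappa b$, the claim follows from (F2) as soon as $t+1\ge3\lambda\kappa$. □

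Without monotonicity the cost remains polynomial. The next proof uses a regularized gap function in the spirit of [6]. Alternating forward and backward steps were used for convex–concave problems in [15].

**Proposition 2.2.** *Let $f\in\mathcal F_m(L,\kappa,1/4)$ and $\lambda\ge2L$. The scheme* (1.1), *started at $0$ with $\lambda_t=\lambda$ and with $\mu_t$ alternating between $0$ and $-2$, halves the error in $O((\lambda\kappa)^2\log(\lambda\kappa))$ steps.*

**Proof.** Two steps lead from $x$ to $x'=J_\lambda x$ and $x''=J_\lambda(2x-x')$. They satisfy

$$T(x')=\lambda(x-x'),\qquad T(x'')-T(x')=\lambda(x-x'').$$

The envelope $f_\lambda(x)=f(x')+\frac\lambda2\|x-x'\|^2$ has the $\lambda$-Lipschitz gradient $T\circ J_\lambda$. For $E=f-f_\lambda$, Taylor's inequality gives

$$\tfrac\lambda4\|x-x'\|^2\le E(x)\le\tfrac{3\lambda}4\|x-x'\|^2,\qquad E(0)\le\tfrac1\lambda\|T(0)\|^2 .$$

Expanding $f$ at $x''$ and $f_\lambda$ at $x$, we also get

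$$E(x'')\le E(x)-\tfrac\lambda4\|x-x''\|^2 .$$

It follows that $\|T(x')\|\le2\|T(0)\|$ and $\|T(x'')\|\le4\|T(0)\|\le b$ throughout the iteration. So (F2) applies and yields $\|x-x'\|\le(1+\lambda\kappa)\|x-x''\|$. Therefore

$$E(x'')\le\Big(1-\frac1{3(1+\lambda\kappa)^2}\Big)E(x).$$

The claim follows from $\|x'-\bar x\|\le2\kappa\sqrt{\lambda E(x)}$ and $\|T(0)\|\le L\|\bar x\|$. □

## 3. The perturbed chain

Fix $\theta$ and let $\nu$ be a large integer. Put

$$N=\nu^{10},\quad M=\nu^9,\quad n=\nu^8,\quad D=Nn=\nu^{18},\quad \Lambda=e^{\sqrt{\log\nu}},\quad\varepsilon=1/\log\nu .$$

We write $A\lesssim B$ if $A\le(\log\nu)^CB$, and $A\preceq B$ if $A\le\Lambda^CB$, for all large $\nu$, with $C$ depending at most on $\theta$. Since $\Lambda$ outgrows every power of $\log\nu$, an estimate $A\lesssim B+A/\Lambda$ implies $A\lesssim B$.

We use four thresholds $\delta\ll\sigma\ll s\ll S$ and a damping rate $h_0$:

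$$\delta=\frac1{\Lambda^2N},\quad\sigma=\frac1n,\quad s=\Lambda\sigma,\quad S=\Lambda^4\nu^{-6},\quad h_0=\Lambda^{-5}\nu^{-4}.$$

They are chosen so that

$$h_0S=\frac1{\Lambda N},\qquad\frac\delta S=\frac{h_0}\Lambda,\qquad\sigma s=\frac{\delta S}\Lambda. \tag{3.1}$$

Let $H$ be the space whose coordinates are $y_0,u_0$, followed for $k=1,\dots,N$ by the $k$th *link*

$$y_k,\ \xi_{k,1},\ \pi_{k,1},\ \xi_{k,2},\ \dots,\ \pi_{k,M-1},\ \xi_{k,M},\ v_k,\ u_k ,$$

in this order. We equip $H$ with the Hilbert norm

$$\|x\|^2=Dy_0^2+nu_0^2+\sum_{k=1}^N\Big[n(y_k^2+v_k^2+u_k^2)+\nu\sum_{i=1}^M\xi_{k,i}^2+\frac1\nu\sum_{i=1}^{M-1}\pi_{k,i}^2\Big].$$

With the conventions $\pi_{k,0}=y_k$ and $\pi_{k,M}=v_k$, define

$$Q(x)=y_0(u_0-1)+\sum_{k=1}^N\Big[v_ku_k-y_ku_{k-1}+\sum_{i=1}^M\xi_{k,i}(\pi_{k,i-1}-\pi_{k,i})\Big].$$

This function couples consecutive coordinates only, along a chain of length about $2\nu^{19}$. We shall add two perturbations that keep this length but bring the condition number down to $\nu^{18+o(1)}$.

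The first perturbation damps the links at which $u_k$ and $v_k$ are small. For $w=(w_1,w_2)$, write $w^\sharp=(w_2,w_1)$.

**Lemma 3.1.** *Let $h(z)=h_0(1+|z|/S)^{\varepsilon-1}$. There is a smooth function $G:\mathbb R^2\to\mathbb R$ such that*

(a) *$G(u,v)=h_0uv$ when $|u|,|v|\le3S$;*

(b) *$|\nabla G(z)|\lesssim(1+|z|)^\varepsilon/(\Lambda N)$ and $|\nabla^2G(z)|\lesssim h(z)$;*

(c) *$\nabla^2G(z)[w,w^\sharp]\gtrsim h(z)|w|^2$ for all $z,w$.*

**Proof.** Fix, here and for the rest of the paper, a smooth even function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $t\ge0$ put

$$\omega(t)=\exp\Big(-\frac{1-\varepsilon}2\int_0^t\frac{1-\eta(t'/100)}{t'}\,dt'\Big),\qquad\Omega(t)=\int_0^t\omega .$$

Then $\omega=1$ on $[0,100]$, we have $-\frac{1-\varepsilon}2\omega\le t\omega'\le0$, and $\omega(t)$ is comparable to $(1+t)^{(\varepsilon-1)/2}$.

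Let $c=\varepsilon^2/4$, $p=(u+v)/S$ and $q=(u-v)/S$. With $t_1=p^2+cq^2$ and $t_2=q^2+cp^2$, define

$$G=\frac{h_0S^2}{4(1-c)}\,\gamma,\qquad\gamma=\Omega(t_1)-\Omega(t_2).$$

Assertion (a) is immediate. Both $t_1$ and $t_2$ lie between $c(p^2+q^2)$ and $p^2+q^2$. Differentiation therefore gives $|\nabla G|\lesssim h(z)|z|$ and $|\nabla^2G|\lesssim h(z)$. This proves (b), by (3.1) and $S^{-\varepsilon}\le e^6$.

Since $t_2\ge ct_1$, we have $\omega(t_2)\le c^{-1/2}\omega(t_1)$. Hence

$$\gamma_{pp}\ge2\omega(t_1)+4p^2\omega'(t_1)-2c\,\omega(t_2)\ge2(\varepsilon-\sqrt c)\,\omega(t_1)=\varepsilon\,\omega(t_1).$$

By symmetry, $-\gamma_{qq}\ge\varepsilon\,\omega(t_2)$. The involution $\sharp$ preserves $p$ and reverses $q$, so the mixed derivatives cancel in $\nabla^2G[w,w^\sharp]$. This proves (c). □

The second perturbation depends on the differences $d_k=y_k-v_k$. Split $d=g_0(d)+g_1(d)+g_2(d)$ into a small, a medium and a large part:

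$$g_0(d)=d\,\eta\Big(\frac d{5\delta}\Big),\qquad g_1(d)=d\,\eta\Big(\frac d\sigma\Big)-g_0(d),\qquad g_2(d)=d-d\,\eta\Big(\frac d\sigma\Big).$$

Let $r=2\lceil\log\nu\rceil$ and $\alpha(u,v)=\eta\big(\frac u{3S}\big)\eta\big(\frac v{3S}\big)$, and put

$$Z_k=\sum_{i>k}\Big[\Big(\frac{y_i}\delta\Big)^r+\Big(\frac{v_i}\delta\Big)^r+\Big(\frac{u_i}S\Big)^r\Big],\qquad \Gamma_k=u_k\,\eta\Big(\frac{u_k}s\Big)\,g_1(d_k)\,\eta(Z_k),$$

$$W_k=u_k\,\eta\Big(\frac{u_k}\Lambda\Big)(g_0+g_1)(d_k)-u_k\,g_0(d_k)\,\alpha(u_k,v_k)-\Gamma_k .$$

Our hard function is

$$f=Q+\sum_{k=1}^N\big[G(u_k,v_k)+W_k\big]. \tag{3.2}$$

The idea is as follows. The term $W_k$ vanishes until a method has crossed the $k$th link. Near the solution it equals $u_kd_k$, which connects $y_k$ directly to $u_k$ and bypasses the link. The transition between these two states must not make the Hessian singular. For small $d_k$ the damping absorbs it. Links with large $d_k$ are not bypassed, but there are few of them. For medium $d_k$, the factor $\eta(Z_k)$ ensures that only one link is in transition.

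Call the link $\ell$ *exceptional* at $x$ if $|d_\ell|\ge5\delta$ and $Z_\ell\le2$. If $k$ is not exceptional, then $\Gamma_k$ vanishes near $x$. If $\ell$ is exceptional, then

$$|u_k|\le2S,\qquad|y_k|,|v_k|\le2\delta,\qquad|d_k|\le4\delta\qquad\text{for all }k>\ell. \tag{3.3}$$

Thus at most one link is exceptional at any point.

For functions of the variables $u_k,y_k,v_k$ alone, subscripts $u_k,y_k,d_k$ denote partial derivatives in the independent variables $(u,y,d)$, with $v_k=y_k-d_k$. A dot denotes differentiation at $x$ in a direction $\dot x$.

**Lemma 3.2.** *Let $\ell$ be exceptional at $x$, let $\Gamma=\Gamma_\ell$, and put*

$$\tau=\frac{|\dot u_\ell|}s+\frac{|\dot d_\ell|}\sigma+\max_{k>\ell}\Big(\frac{|\dot u_k|}S+\frac{|\dot y_k|+|\dot d_k|}\delta\Big).$$

*Then $\Gamma_{y_\ell}=0$, $\sum_k|\Gamma_{y_k}|\lesssim S$, and*

$$|\dot\Gamma_{u_\ell}|\lesssim\sigma\tau,\qquad\sum_{k>\ell}|\dot\Gamma_{u_k}|\lesssim\frac{\delta\tau}\Lambda,\qquad\sum_{k\ge\ell}\big(|\dot\Gamma_{y_k}|+|\dot\Gamma_{d_k}|\big)\lesssim\frac{S\tau}\Lambda. \tag{3.4}$$

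**Proof.** Write $Z_\ell=\sum_jt_j^r$, where the $t_j$ are the scaled variables. There are at most $3N$ of them. Since $Z_\ell\le2$ and $(3N)^{2/r}$ is bounded, Hölder's inequality gives $\sum_j|t_j|^{r-2}\lesssim1$. So $\beta=\eta(Z_\ell)$ satisfies

$$\sum_j|\partial_{t_j}\beta|\lesssim1,\qquad\sum_{i,j}|\partial_{t_i}\partial_{t_j}\beta|\lesssim1 .$$

The function $u\,\eta(u/s)$ and its first two derivatives are $O(s)$, $O(1)$ and $O(1/s)$. The function $g_1$ and its first two derivatives are $O(\sigma)$, $O(1)$ and $O(1/\delta)$. Also $|\dot t_j|\le\tau$ for all $j$. The product rule now yields

$$\sum_j|\Gamma_{t_j}|\lesssim\sigma s,\qquad\sum_j|\dot\Gamma_{t_j}|\lesssim\sigma s\tau,\qquad|\dot\Gamma_{u_\ell}|\lesssim\sigma\tau,\qquad|\dot\Gamma_{d_\ell}|\lesssim\frac{\sigma s}\delta\,\tau .$$

Undo the scaling and use (3.1). □

**Lemma 3.3.** *The gradient of $f$ is Lipschitz on $H$ with a constant $\preceq1$. If $x$ is supported on the first $t$ coordinates, then $\nabla f(x)$ is supported on the first $t+1$.*

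**Proof.** The weights of any two consecutive coordinates have product at least $1$, so $\|\nabla^2Q\|\le2$.

The perturbations involve only coordinates of weight $n$. The terms $G(u_k,v_k)+W_k+\Gamma_k$ depend on disjoint triples of coordinates, and their second derivatives are $\lesssim\Lambda/\sigma+S/\delta\preceq n$. Near any point at most one $\Gamma_k$ is nonzero, and by (3.4) its unweighted Hessian has norm $\lesssim S/\delta\preceq n$. This proves the first assertion.

The second assertion is clear for $Q$. Suppose that $v_k$ and all later coordinates vanish. Then $\nabla G(u_k,v_k)=0$, and $W_k$ vanishes identically near $x$. Otherwise $v_k$ is among the first $t$ coordinates, so $y_k,v_k,u_k$ are among the first $t+1$. Later coordinates enter $W_k$ only through their $r$th powers, so the derivative of $W_k$ with respect to a vanishing later coordinate is zero. □

## 4. Regularity analysis

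We have $\|\nabla f(0)\|=D^{-1/2}$, and we set $b=\theta^{-1}D^{-1/2}$.

We first eliminate the interior of each link. Write $f=\Phi+\sum_{k,i}\xi_{k,i}(\pi_{k,i-1}-\pi_{k,i})$, where

$$\Phi(u,y,d)=y_0(u_0-1)+\sum_{k=1}^N\big[y_k(u_k-u_{k-1})-u_kd_k+G(u_k,y_k-d_k)+W_k\big].$$

Let $\rho$ be the vector of partial derivatives of $f$ in the original coordinates. Then $\rho_{u_k}=\Phi_{u_k}$ and $\rho_{y_0}=\Phi_{y_0}$. For $k\ge1$,

$$\begin{aligned}
\rho_{\xi_{k,i}}&=\pi_{k,i-1}-\pi_{k,i},&\qquad\rho_{\pi_{k,i}}&=\xi_{k,i+1}-\xi_{k,i}\quad(0<i<M),\\
\rho_{y_k}&=\xi_{k,1}+\Phi_{y_k}+\Phi_{d_k},&\rho_{v_k}&=-\xi_{k,M}-\Phi_{d_k}.
\end{aligned}\tag{4.1}$$

In particular,

$$d_k=\sum_i\rho_{\xi_{k,i}},\qquad\Phi_{y_k}=\rho_{y_k}+\rho_{v_k}+\sum_{0<i<M}\rho_{\pi_{k,i}}.$$

Suppose that $\|\nabla f(x)\|\lesssim D^{-1/2}$. Since $M\nu=N$ and $M/\nu=n$, the Cauchy–Schwarz inequality gives

$$\sum_{k\ge1}\Big(\sum_i|\rho_{\xi_{k,i}}|\Big)^2\lesssim\frac1n,\qquad\sum_{k\ge1}\Big(|\rho_{y_k}|+|\rho_{v_k}|+\sum_{0<i<M}|\rho_{\pi_{k,i}}|\Big)^2\lesssim\frac1N. \tag{4.2}$$

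Consequently

$$\sum_{k\ge1}d_k^2\lesssim\frac1n,\qquad\sum_{k\ge1}\Phi_{y_k}^2+\sum_{k\ge0}\Phi_{u_k}^2\lesssim\frac1N,\qquad|\Phi_{y_0}|\lesssim1. \tag{4.3}$$

The identities (4.1) can be differentiated. Hence (4.2) and (4.3) also hold for the dotted quantities whenever $\|\nabla^2f(x)\dot x\|\le D^{-1/2}$.

**Lemma 4.1.** *If $\|\nabla f(x)\|\le2b$, then $|u_k|\lesssim1$ and $|\nabla G(u_k,v_k)|\lesssim1/(\Lambda N)$ for all $k\ge 1$. Moreover, the set $B=\{k:|d_k|\ge\sigma\}$ has $\lesssim n$ elements.*

**Proof.** The bound on $B$ follows from (4.3). Let $W=\sum_kW_k$. Its definition and Lemma 3.2 give $|W_{u_k}|\lesssim1$ and $\sum_k|W_{y_k}|\lesssim N\delta+S\lesssim1$. With $y_{N+1}=0$, we have $u_0=1+\Phi_{y_0}$ and

$$u_k-u_{k-1}=\Phi_{y_k}-\partial_2G(u_k,v_k)-W_{y_k},\qquad y_k-y_{k+1}=\Phi_{u_k}+d_k-\partial_1G(u_k,v_k)-W_{u_k}. \tag{4.4}$$

Let $A=\max_k|(u_k,v_k)|$. Summing (4.4) and using (4.3) and Lemma 3.1(b), we get

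$$\max_k|u_k|\lesssim(1+A)^\varepsilon,\qquad A\lesssim N+(1+A)^\varepsilon .$$

The second estimate forces $A\le\nu^{11}$ for large $\nu$. Then $(1+A)^\varepsilon\le e^{12}$, and the remaining assertions follow. □

The next estimate is the heart of the proof.

**Lemma 4.2.** *If $\|\nabla f(x)\|\le2b$, then $\nabla^2f(x)$ is invertible and $\|\nabla^2f(x)^{-1}\|\preceq D$.*

**Proof.** Suppose that $\|\nabla^2f(x)\dot x\|\le D^{-1/2}$. It suffices to prove that $\|\dot x\|^2\preceq D$.

*Step 1: the linearized equations.* Let $\ell$ be the exceptional link, with $\Gamma$ and $\tau$ as in Lemma 3.2. If there is none, put $\ell=N$, $\Gamma=0$ and $\tau=0$. By Lemma 4.1, $\eta(u_k/\Lambda)=1$ near $x$. So, near $x$,

$$\Phi=y_0(u_0-1)+\sum_{k=1}^N\big[y_k(u_k-u_{k-1})+V(u_k,y_k,d_k)\big]-\Gamma,$$

where

$$V(u,y,d)=G(u,y-d)-u\,g_2(d)-u\,g_0(d)\,\alpha(u,y-d).$$

Put $z_k=(u_k,y_k)$, $h_k=h(u_k,v_k)$ and $I=\{k:|u_k|,|v_k|\le6S\}$. On $I$ we have $h_k\gtrsim h_0$.

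Let $H_k$ be the Hessian of $V$ with respect to $z=(u,y)$ at the $k$th link. The second term of $V$ does not contribute to $H_k$. The third contributes only on $I$, and by at most $O(\delta/S)=O(h_0/\Lambda)$. Lemma 3.1 therefore gives

$$|H_k|\lesssim h_k,\qquad H_k[w,w^\sharp]\gtrsim h_k|w|^2. \tag{4.5}$$

The remaining second derivatives at the $k$th link satisfy

$$|\nabla_zV_d|\lesssim h_k+\mathbf 1_B(k)+\mathbf 1_I(k),\qquad|V_{dd}|\lesssim\frac1\sigma+\frac S\delta\preceq n. \tag{4.6}$$

Put $a_k=\dot\Phi_{y_k}$ and $c_k=\dot\Phi_{u_k}$. By the dotted form of (4.3),

$$\sum_{k\ge0}(|a_k|+|c_k|)\lesssim1,\qquad\sum_{k\ge1}(c_k^2+\dot d_k^2)\lesssim\frac1n. \tag{4.7}$$

We have $\dot u_0=a_0$, $\dot y_0=\dot y_1+c_0$ and $\dot y_{N+1}=0$. For $k\ge1$,

$$\begin{aligned}
\dot u_k-\dot u_{k-1}+(H_k\dot z_k)_2&=a_k-V_{yd}\,\dot d_k+\dot\Gamma_{y_k},\\
\dot y_k-\dot y_{k+1}+(H_k\dot z_k)_1&=c_k-V_{ud}\,\dot d_k+\dot\Gamma_{u_k}.
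\end{aligned}\tag{4.8}$$

*Step 2: the links up to $\ell$.* Let $F_k$ be the pair of right-hand sides in (4.8), and put

$$\mu=\max_{1\le k\le\ell}|\dot z_k|,\qquad e=\sum_{k=1}^\ell h_k|\dot z_k|^2,\qquad R=\dot u_0^2+\dot y_{\ell+1}^2+\sum_{k=1}^\ell|F_k||\dot z_k|.$$

Multiply the first equation in (4.8) by $\dot u_k$ and the second by $\dot y_k$, and use the inequality $(p-q)p\ge\frac12(p^2-q^2)$. Adding both equations over $1\le k\le\ell$ gives $e\lesssim R$, by (4.5). Summing only the first over $1\le k\le j$, or only the second over $j\le k\le\ell$, gives $|\dot z_j|^2\lesssim R+e$. Thus $\mu^2+e\lesssim R$.

By (4.7), Lemma 4.1 and the Cauchy–Schwarz inequality,

$$\sum_k\big(h_k+\mathbf 1_B(k)\big)|\dot d_k|\lesssim1,\qquad\sum_{k\in I,\,k\le\ell}|\dot d_k||\dot z_k|\lesssim\Big(\frac e{nh_0}\Big)^{1/2}\le\sqrt e .$$

Together with (3.4) and (4.6), this gives $R\lesssim1+\dot y_{\ell+1}^2+\mu(1+\sigma\tau)+\sqrt e$. Hence

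$$\mu+\sqrt e\lesssim1+|\dot y_{\ell+1}|+\sigma\tau. \tag{4.9}$$

*Step 3: the links after $\ell$.* For $k>\ell$, (3.3) shows that $V=h_0u(y-d)-ud$ near $(u_k,y_k,d_k)$. The equations (4.8) become

$$(1+h_0)\dot u_k-\dot u_{k-1}=a_k+\dot\Gamma_{y_k},\qquad(1+h_0)\dot y_k-\dot y_{k+1}=c_k+(1+h_0)\dot d_k+\dot\Gamma_{u_k}.$$

Each is solved by convolution with the kernel $((1+h_0)^{-j})_{j\ge1}$. This kernel is bounded by $1$, and its $\ell^2$ norm is at most $h_0^{-1/2}$. From (3.4) and (4.7) we obtain

$$\max_{k>\ell}|\dot u_k|+\Big(h_0\sum_{k>\ell}\dot u_k^2\Big)^{1/2}\lesssim1+\mu+\frac{S\tau}\Lambda,\qquad\max_{k>\ell}|\dot y_k|\lesssim(nh_0)^{-1/2}+\frac{\delta\tau}\Lambda. \tag{4.10}$$

Insert these bounds in the definition of $\tau$. Since $s\le S$, $1/S\le n$ and $(nh_0)^{-1/2}/\delta=\Lambda^{9/2}n$, we find

$$\tau\lesssim\frac\mu s+\Lambda^5n+\frac\tau\Lambda,\qquad\text{and so}\qquad\tau\lesssim\frac\mu s+\Lambda^5n .$$

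Now (4.9) and (4.10) give $\mu+\sqrt e\lesssim1+\sigma\tau\lesssim\mu/\Lambda+\Lambda^5$. Absorbing $\mu/\Lambda$, we conclude that

$$\mu+\sqrt e\preceq1,\qquad S\tau\preceq\nu^2,\qquad\max_k|\dot y_k|\preceq1,\qquad\sum_{k>\ell}\dot u_k^2\preceq\frac{\nu^4}{h_0}\preceq n. \tag{4.11}$$

*Step 4: the norm of $\dot x$.* By (4.7) and (4.11), the coordinates $u_k,y_k,v_k$, including $y_0$ and $u_0$, contribute $\preceq D$ to $\|\dot x\|^2$. The dotted forms of (4.1) and (4.2) give

$$\frac1\nu\sum_{k,i}\dot\pi_{k,i}^2\lesssim n\Big(\sum_k\dot y_k^2+\frac1n\Big)\preceq D,\qquad\nu\sum_{k,i}\dot\xi_{k,i}^2\lesssim N\Big(\sum_k\dot\Phi_{d_k}^2+\frac1N\Big).$$

It remains to show that $\sum_k\dot\Phi_{d_k}^2\preceq n$, where

$$\dot\Phi_{d_k}=\nabla_zV_d\cdot\dot z_k+V_{dd}\,\dot d_k-\dot\Gamma_{d_k}.$$

We bound the sum of the squares of each of the three terms.

- For the first term and $k\le\ell$, (4.6) gives a bound $\lesssim e+n\mu^2+e/h_0\preceq n$. For $k>\ell$ this term equals $-(1+h_0)\dot u_k$, and (4.11) applies.
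- For the second term, (4.6) and (4.7) give a bound $\preceq n^2/n=n$.- For the third term, (3.4) and (4.11) give a bound $\lesssim(S\tau)^2\preceq\nu^4\le n$.

This completes the proof. □

**Proposition 4.3.** *Every $q\in\mathbb B_b(0)$ has exactly one preimage under $\nabla f$ in $H$, and $(\nabla f)^{-1}$ is Lipschitz on $\mathbb B_b(0)$ with a constant $\preceq D$. The critical point $\bar x$ satisfies $\|\bar x\|^2=(1+o(1))D$ and $\bar u_k=1+o(1)$, uniformly in $k$.*

**Proof.** The matrix of second partial derivatives of $Q$ is the signed adjacency matrix of a path with an even number of vertices, so it is invertible. For fixed $\nu$, each $\nabla W_k$ is bounded and $\nabla G$ grows sublinearly. Hence $\nabla f$ is proper.

Let $O$ be the open ball of radius $2b$ centered at $0$. By Lemma 4.2, the map $\nabla f:(\nabla f)^{-1}(O)\to O$ is a proper local diffeomorphism, and its domain contains $0$. It is therefore a covering of $O$.

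We show that the fiber over $0$ has only one point. At a critical point every $d_k$ vanishes, by (4.1), so all $W_{u_k}$ and $W_{y_k}$ vanish. Then (4.4) reads

$$u_k-u_{k-1}+\partial_2G(u_k,y_k)=0,\qquad y_k-y_{k+1}+\partial_1G(u_k,y_k)=0, \tag{4.12}$$

with $u_0=1$, $y_{N+1}=0$ and $y_0=y_1$. Let $(\tilde u,\tilde y)$ be the difference of two solutions. Lemma 3.1(c), integrated along segments, gives

$$\sum_{k=1}^N\big[(\tilde u_k-\tilde u_{k-1})\tilde u_k+(\tilde y_k-\tilde y_{k+1})\tilde y_k\big]\le0 .$$

Since $\tilde u_0=\tilde y_{N+1}=0$, the left-hand side is a positive definite form, so $\tilde u=\tilde y=0$. The other coordinates are then determined by (4.1).

The covering thus has one sheet. Its inverse has derivative of norm $\preceq D$ on the convex set $O$, which proves the first assertion.

Finally, (4.12) and Lemma 4.1 give $|\bar u_k-1|+|\bar y_k|\lesssim1/\Lambda$. At $\bar x$ we therefore have $W_{d_k}=\bar u_k$, and (4.1) yields

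$$\bar\pi_{k,i}=\bar y_k,\qquad|\bar\xi_{k,i}|=|\partial_2G(\bar u_k,\bar y_k)|\lesssim\frac1{\Lambda N}.$$

So the coordinates $u_k$ contribute $(1+o(1))D$ to $\|\bar x\|^2$, and all the others contribute $o(D)$. □

The restriction to residuals of norm at most $2b$ enters through Lemma 4.1, notably through the bound on $B$. This is why the construction gives the local property (F2) and not a global one.

## 5. The lower bound

**Proof of Theorem 1.1.** Let $\nu$ be large and $m\ge4\nu^{19}$. Given orthonormal vectors $e_1,\dots,e_{\dim H}$ in $\mathbb R^m$, let $U:H\to\mathbb R^m$ be the isometry that sends the $i$th normalized coordinate vector to $e_i$. Take $f$ from (3.2), with $\theta/2$ in place of $\theta$, and put

$$f_U(x)=\zeta\Big[f(U^*x)+\tfrac12\|x-UU^*x\|^2\Big].$$

By Lemma 3.3 and Proposition 4.3, there is a constant $C$ with the following property. If $K\ge\Lambda^C\nu^{18}$, then $\zeta>0$ can be chosen so that

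$$f_U\in\mathcal F_m(2L/3,\ \kappa/2,\ \theta/2),$$

with $\zeta$ and the radius $b$ independent of $U$. Given a large $K$, take the largest such $\nu$. Then $\nu^{19}=K^{19/18-o(1)}$, so $K^a+1\le\nu^{19}$ and $4\nu^{19}\le K^2\le m$.

*Case 1.* Count the output as a last query, so that there are at most $\nu^{19}$ queries. We choose the vectors $e_i$ while the method runs. When the $t$th query $x^t$ arrives, choose $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to $x^1,\dots,x^t$. After the last query, choose the remaining vectors orthogonal to all queries and to each other. This is possible because $\dim H+\nu^{19}\le4\nu^{19}$.

The vector $U^*x^t$ is supported on the first $t-1$ coordinates. By Lemma 3.3, $f_U(x^t)$ and $\nabla f_U(x^t)$ depend only on $x^t$ and $e_1,\dots,e_t$. So the answers can be given as the queries arrive, and they agree with the final function $f_U$.

The output $\hat x$ is orthogonal to every $e_i$ with $i>\nu^{19}$. The coordinate $u_k$ has index $2+k(2M+2)$, which exceeds $\nu^{19}$ when $k\ge N/2$. The critical point of $f_U$ is $U\bar x$, and Proposition 4.3 gives

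$$\|\hat x-U\bar x\|^2\ge n\sum_{k\ge N/2}\bar u_k^2=\big(\tfrac12+o(1)\big)\|U\bar x\|^2>\tfrac14\|U\bar x\|^2 .$$

*Case 2.* We realize $f_U$ as a Moreau envelope. Since $\lambda^{-1}\nabla f_U$ is $\frac13$-Lipschitz, $P=I-\lambda^{-1}\nabla f_U$ is a smooth diffeomorphism. Define $F_U$ by

$$F_U(Px)=f_U(x)-\frac1{2\lambda}\|\nabla f_U(x)\|^2 .$$

Differentiation gives $\nabla F_U(Px)=\nabla f_U(x)$. It follows that $\nabla F_U$ is $L$-Lipschitz, that $\|\nabla F_U(0)\|\le\frac32\|\nabla f_U(0)\|$, and that

$$(\nabla F_U)^{-1}(q)=(\nabla f_U)^{-1}(q)-q/\lambda\qquad\text{for }q\in\mathbb B_b(0).$$

As $1/\lambda\le\kappa/2$, we have $F_U\in\mathcal F_m(L,\kappa,\theta)$, and its critical point is again $U\bar x$.

The resolvent $J_\lambda$ of $\nabla F_U$ is exactly $P$. Both $J_\lambda x$ and $F_U(J_\lambda x)$ are therefore computed from $x$, $f_U(x)$ and $\nabla f_U(x)$. A method of the second kind applied to $F_U$ is thus a method of the first kind applied to $f_U$, and the argument of Case 1 completes the proof. □
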